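# A Constant-Factor Approximation for Knapsack Median under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Knapsack median and matroid median replace the cardinality constraint of metric $k$-median by a budget and by a matroid, respectively. We give, to our knowledge, the first polynomial-time constant-factor approximation when both constraints are imposed together. For every fixed $\epsilon>0$, our randomized algorithm has ratio $2+2e+\epsilon\approx 7.44$. It accepts any matroid given by an independence oracle and weights encoded in binary, and it violates neither constraint. Two matroids, or two knapsacks, admit no finite ratio unless P = NP, so this was the last undecided combination. Our main tool is a randomized sparsification. It also turns any $\alpha$-approximation for knapsack median that opens a constant number of extra facilities into a randomized true $(\alpha+\epsilon)$-approximation. This answers a question of Byrka et al. and gives ratio $1+\sqrt3+\epsilon$ for knapsack median without a matroid.

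## 1 Introduction

In a median problem we have clients $\mathcal C$, facilities $\mathcal F$ and a metric $c$ on $\mathcal C\cup\mathcal F$. We open a set $S\subseteq\mathcal F$, and each client pays its distance to $S$. In KNAPSACK MEDIAN (KM), facilities have weights $w_i\ge0$ and we require $w(S)\le B$. In MATROID MEDIAN, $S$ must be independent in a matroid $\mathcal M$. We study MATROID KNAPSACK MEDIAN (MKM), which requires both. For example, a planner may have regional quotas as well as a total budget.

Krishnaswamy et al. [11] introduced the two special cases, and Kumar [13] gave the first true constant factor for KM. Byrka et al. [3] obtained 17.46 for KM by sparsification. Iterative rounding then gave 7.081 for matroid median and $7.081+\epsilon$ for KM [12], and the latter was lowered to $6.387+\epsilon$ [7]. Etesami [6] recently obtained $1+2e$ for data placement, a special case of matroid median. All these problems inherit the $1+2/e$ hardness of $k$-median [10], which a recent preprint matches for $k$-median itself [16].

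With two matroids, it is NP-hard to decide whether the optimum is zero [19]. The same holds with two knapsacks: each number in a PARTITION instance becomes an isolated client with two co-located facilities, one charged to each budget. For one matroid and one knapsack, constant factors are known for the center objective [4], and for the median objective in time exponential in the rank [9]. We know of no polynomial-time guarantee for MKM. Theorem 2 gives the ratio $2+2e+\epsilon$.

The rounding algorithms for KM finish with a constant number of fractional facilities, whose cost is controlled by sparsification. A matroid destroys this property. Take $t$ mutually distant clients. Client $j$ has a facility $p_j$ of weight 1 at distance 0, and a facility $q_j$ of weight 0 at distance 1. At most one of $p_j,q_{j+1}$ may open, with indices modulo $t$. With budget $t-1$, the optimum opens every $q_j$ and costs $t$. The LP costs 1 and has all $2t$ facilities fractional. An instance may contain many such cycles, so guessing a few facilities does not remove them.

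Our algorithm has three steps.

The first is a sparsification based on a randomized version of Kumar's bound. It finds balls, called islands, each containing an optimal facility. Islands can be separated from the rest of the instance at small loss, by the usual device of a random radius [1].

The second step bounds the connection cost by the cost of a matroid intersection problem. Its multiscale balls, and the constant $1+2e$, are due to Etesami [6], who selects the balls using an LP solution. Our LP has unbounded gap, so we need balls that are good for the unknown integral optimum. We find them by the perceptron argument [15].

The third step lowers the weight by repeated exchanges of bounded cost. Cancelling cycles of bounded cost has been used for disjoint paths [17] and exact matching [5], and cutting long cycles has been used for budgeted matching [2]. Here, sparsity lets us cut an exchange almost everywhere except at islands with a single facility. There we can measure the true cost directly, so meeting the budget adds only $1+O(\epsilon)$ to the ratio.

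Byrka et al. [3] asked for a KM analogue of the reduction of Li and Svensson [14], which removes a constant number of extra facilities. Section 3 derives one from the same sparsification.

### 1.1 Preliminaries

Let $n=|\mathcal F|+|\mathcal C|\ge32$. Clients have unit demand. Distances and weights are nonnegative integers, and distinct points may be at distance 0. We assume that a nonempty feasible set exists. Let $\mathrm{Ball}(v,r)$ be the set of clients and facilities within distance $r$ of $v$.

Fix an optimal solution $O$, of cost OPT. Let $i(j)$ be the facility serving $j$ in $O$, and let $o_j=c(j,i(j))$. Let $\epsilon=1/m$ for an integer $m\ge100$, and put
$$\Lambda=2^{6m},\qquad \Gamma=6\Lambda/\epsilon .$$

We work with a guess $U>0$ satisfying $U\ge\mathrm{OPT}$, and bound costs in terms of $U$. Trying the powers of $1+\epsilon$ gives $U\le(1+\epsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, a small constant $U$ gives a cost below 1, hence 0. A run based on a wrong guess is abandoned when a step fails or when it exceeds the time bound of a correct run.

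We use two facts about matroids [18, Chapters 39 and 41].

* **(M1)** If $I,J$ are independent and $|I|=|J|$, there is a bijection $\sigma:J\setminus I\to I\setminus J$ such that every set $I-\sigma(x)+x$ is independent.
* **(M2)** The intersection of the base polytope of one matroid with the independence polytope of another is integral. A linear function can be minimized over it in polynomial time, given independence oracles.

## 2 An approximation algorithm for Matroid Knapsack Median

### 2.1 A randomized version of Kumar's bound

Kumar [13] computes upper bounds on the $o_j$ that are always valid. We draw bounds that are valid only with inverse polynomial probability. In return, they are nearly tight somewhere in every large group of clients.

**Lemma 1** *For any fixed $\eta\in(0,1)$, we can draw numbers $u_j$, $j\in\mathcal C$, in polynomial time such that both of the following hold with probability $n^{-O(1/\eta)}$.*

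1. *$u_j\ge o_j$ for all $j$.*
2. *Every nonempty set of the form $J=\{j\in\mathcal C: c(v,j)\le r,\ o_j\le r'\}$, with $v\in\mathcal F\cup\mathcal C$, contains a client with $u_j\le o_j+\eta U/|J|$.*

*Proof* Let $h=\eta U/(2n)$ and $p=\lceil4\ln n\rceil/n\le1/2$. Draw independent integers $G_j\ge0$ with $\Pr[G_j\ge k]=(1-p)^k$, and set $u_j=\min\{U,hG_j\}$.

Since $\sum_j\lceil o_j/h\rceil\le3n/\eta$, the event that $G_j\ge\lceil o_j/h\rceil$ for all $j$ has probability at least $(1-p)^{3n/\eta}=n^{-O(1/\eta)}$. This event implies the first property.

Conditioned on it, the differences $G_j-\lceil o_j/h\rceil$ are independent and have the original geometric distribution. The probability that they exceed $n/|J|$ for all $j\in J$ is at most $(1-p)^n\le n^{-4}$. There are at most $n^3$ sets $J$. So, with conditional probability at least $1-1/n$, each $J$ has a client with
$$u_j\le o_j+h+hn/|J|\le o_j+\eta U/|J|. \qquad\square$$

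### 2.2 Sparse partitions

An *island partition* consists of one or more disjoint balls $Q=\mathrm{Ball}(z_Q,r_Q)$, called *islands*. Each island is centered at a client or has radius 0. The remaining points form the *mainland*. The islands and the mainland are the *parts*.

Define
$$\beta(v)=\min_{\text{islands }Q}\{c(v,z_Q)+r_Q\}.$$
Let $b_j=\beta(j)$ for a mainland client, and let $b_j=c(j,z_Q)+r_Q$ for a client of an island $Q$. Let $d_j(S)$ be the minimum of $b_j$ and the distance from $j$ to the facilities of $S$ in its own part.

For a part $Q$, let $\mathrm{cost}^*_Q(S)$ be the sum of $d_j(S)$ over the clients of $Q$. Let $\mathrm{cost}^*(S)$ be the sum over all clients. If $S$ meets every island, then $\mathrm{cost}(S)\le\mathrm{cost}^*(S)$.

Finally, let $\hat o_j=o_j$ if $j$ and $i(j)$ lie in the same part, and let $\hat o_j=b_j$ otherwise. Thus $d_j(O)\le\hat o_j$.

**Definition 1** An island partition is *$\theta$-sparse* if the following hold.

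* **(S1)** $O$ meets every island.
* **(S2)** $\sum_j\hat o_j\le(1+\epsilon)U$.
* **(S3)** In each island, the sum of $b_j$ over its clients is at most $\theta U$.
* **(S4)** If $r>0$ and $\beta(v)>(1+\epsilon)r$, then at most $\theta U/r$ clients of $\mathrm{Ball}(v,r)$ have $o_j\le r/\Gamma$.

It will matter that $\Gamma$ does not depend on $\theta$.

**Theorem 1** *For fixed $\epsilon$ and $\theta\in(0,1)$, a randomized polynomial-time algorithm returns a $\theta$-sparse partition with probability $n^{-O(1)}$.*

*Proof* Apply Lemma 1 with $\eta=\theta/\Gamma$, and assume that it succeeds. Scan the clients in nondecreasing order of $u_j$. Select $j$ unless a previously selected client is within distance $2\Lambda u_j$ of it. The balls $\mathrm{Ball}(z,\Lambda u_z)$ of the selected clients are disjoint. Moreover, every client $j$ has a selected client $z$, scanned no later than $j$, with
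$$c(j,z)\le2\Lambda u_j,\qquad u_z\le u_j. \tag{1}$$

Call a selected client $z$ *crowded* if its ball contains $k$ clients and $2\Lambda u_zk>\theta U$. Suppose that at least half of these clients had $o_j\le u_z/4$. By Lemma 1, one of them would have
$$u_j\le u_z/4+2\eta U/k<u_z/2.$$
By (1), an earlier selected client would then lie within $2\Lambda u_z$ of $z$, a contradiction. Hence the clients of a crowded ball pay at least $ku_z/8>\theta U/(16\Lambda)$ in $O$. So there are at most $16\Lambda/\theta$ crowded clients.

For each crowded $z$, guess $i(z)$ and create the island $\mathrm{Ball}(i(z),0)$. For every other selected $z$, create the island $\mathrm{Ball}(z,\xi u_z)$, where $\xi\in[1,\Lambda]$ is common to all of them. Each island lies inside $\mathrm{Ball}(z,\Lambda u_z)$, so the islands are disjoint. Properties (S1) and (S3) hold by construction.

By (1), $\beta(j)\le3\Lambda u_j$ for every client. Suppose that more than $\theta U/r$ clients of $\mathrm{Ball}(v,r)$ have $o_j\le r/\Gamma$. By Lemma 1, one of them has $u_j\le2r/\Gamma$. Then $\beta(v)\le r+6\Lambda r/\Gamma=(1+\epsilon)r$. This proves (S4).

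For (S2), draw $\xi$ with density $1/(\xi\ln\Lambda)$. If $j$ and $i(j)$ lie in different parts, then $\hat o_j\le o_j+2r_Q$ for some island $Q$ containing exactly one of them. Over all values of $\xi$, at most two islands can contain either point. Fix such an island with radius $\xi u_z$, and let $x\le x'$ be the distances of the two points from $z$. Then
$$\mathrm E\big[\xi u_z\cdot\mathbf 1\{x\le\xi u_z<x'\}\big]\le\frac{x'-x}{\ln\Lambda}\le\frac{o_j}{\ln\Lambda}.$$
Thus $\mathrm E[\hat o_j]\le(1+4/\ln\Lambda)o_j\le(1+\epsilon)o_j$, and some $\xi$ satisfies (S2).

Shrinking each radius to the largest distance from the center attained in its island preserves all four properties. After this shrinking, the values of $\xi$ give $O(n^2)$ different outcomes. We choose the outcome and the guessed facilities uniformly at random. $\square$

For the rest of Section 2, choose constants $\kappa$ and then $\theta$ so small that
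$$10\sqrt{\Gamma\kappa}\le\frac{\epsilon^2}{60},\qquad 10\theta\le\kappa,\qquad \frac{100\Gamma}{\kappa}\sqrt{10\Gamma\theta}+\frac{15\theta}{\epsilon}\le\epsilon. \tag{2}$$
Fix a $\theta$-sparse partition. Every client has $b_j\le2\Gamma U$. This follows from (S3) on the islands, and from (S4) with $v=j$ and $r=\Gamma U$ on the mainland.

### 2.3 Filtering at every scale

Let $t_k=(\epsilon U/n)(1+\epsilon)^k$ for integers $k\ge0$, and let $\tau=(1+\epsilon)^m\in[2.7,e]$. Choose a shift $s\in\{0,\dots,m-1\}$. The *levels* are the indices congruent to $s$ modulo $m$, and $\bar k$ denotes the least level that is at least $k$. Put
$$D_\ell=\frac{\tau+1}{\tau-1}\,t_\ell,\qquad \rho_k=t_k+t_{\bar k}+(1+\epsilon)D_{\bar k},\qquad \Delta_k=\rho_{k+1}-\rho_k .$$
Then $D_\ell\ge2t_\ell$, $\Delta_k>0$ and $\rho_{k+1}\le10t_k$.

A *candidate* is a pair $(j,k)$ with $j\in\mathcal C$ and $t_k<b_j$. Its center is $j$ and its level is $\bar k$. Its *ball* consists of the facilities in the part of $j$ within distance $t_k$ of $j$. A candidate is *missed* if its ball contains no facility of $O$.

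**Filtering algorithm:** Scan the candidates in a given order. If the ball of a candidate $a$ meets the ball of an already kept candidate of the same level, let $\phi(a)$ be such a kept candidate. Otherwise keep $a$, and let $\phi(a)=a$. Kept candidates are called *ball nodes*. The *penalty* of a ball node $A$ is
$$\pi_A=\sum_{(j,k):\,\phi(j,k)=A}\Delta_k .$$

Let $T=(1+2\tau)(1+\epsilon)^4U+\epsilon U$. Note that $T+\epsilon U\le7U$.

**Lemma 2** *We can list polynomially many choices of shift and order, in polynomial time, such that one of them satisfies*
$$|\mathcal C|\rho_0+\sum_{A\text{ missed}}\pi_A\le T.$$

*Proof* Let $k(j)$ be the least $k$ with $t_k\ge d_j(O)$. The missed candidates centered at $j$ are exactly those with $k<k(j)$. Therefore
$$|\mathcal C|\rho_0+\sum_{(j,k)\text{ missed}}\Delta_k=\sum_j\rho_{k(j)}. \tag{3}$$
The average of $t_{\bar k}$ over all shifts is $(\tau-1)t_k$. So the average of $\rho_k$ is at most $(1+\epsilon)(1+2\tau)t_k$. By (S2),
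$$\sum_jt_{k(j)}\le\epsilon U+(1+\epsilon)^2U\le(1+\epsilon)^3U.$$
Hence (3) is at most $T-\epsilon U$ for some shift.

For each shift we generate $R$ orders. Maintain a vector $y$ indexed by the candidates, initially zero. In each round, filter in nondecreasing order of $y$. View $\pi$ and $\Delta$ as vectors on the candidates, with $\pi$ equal to zero outside the ball nodes, and add $\pi-\Delta$ to $y$.

Since $\phi(a)$ is scanned no later than $a$, before each update we have
$$\langle\pi-\Delta,y\rangle=\sum_a\Delta_a\,(y_{\phi(a)}-y_a)\le0.$$
Also $\|\pi-\Delta\|_2\le2\|\Delta\|_1\le20\sum_jb_j\le40\Gamma nU$. Thus the final vector has $\|y\|_2\le40\Gamma nU\sqrt R$.

Let $\chi$ be the indicator vector of the missed candidates. By Cauchy–Schwarz, some round has
$$\langle\pi-\Delta,\chi\rangle\le40\Gamma nU\,\|\chi\|_2/\sqrt R.$$
There are $O(n\log n)$ candidates, so a polynomial $R$ makes this at most $\epsilon U$. Adding it to (3) proves the lemma. $\square$

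Fix this choice of shift and order. A mainland ball node with center $v$ and level $\ell$ is *sheltered* if $\beta(v)\le(1+\epsilon)D_\ell$. We reset the penalties of all sheltered nodes to zero.

### 2.4 Assignments

Give each island two more nodes, a *root* and a *spare*, both of penalty zero. Each node will choose one *provider*, as follows.

* A ball node may choose a facility in its ball, a ball node of lower level whose ball meets its own, or itself.
* A root may choose any facility or ball node of its island.
* A spare may choose any facility or ball node of its island, or itself.

A *label* is a pair $(A,p)$ of a node and a provider allowed for it. An *assignment* $X$ gives each node $A$ a provider $X(A)$, such that all providers are distinct and the set $S(X)$ of facilities among them is independent in $\mathcal M$. We identify $X$ with its set of labels, and write $w(X)=w(S(X))$.

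Call a set of labels independent in $\mathcal M'$ if its providers are distinct and its facilities are independent in $\mathcal M$. This is a matroid, obtained from $\mathcal M$ by adding free elements and parallel copies. Assignments are the sets independent in $\mathcal M'$ with exactly one label per node, so (M2) applies to them.

A node is *idle* if it is its own provider, and *active* otherwise. A node that provides for another node is active. Hence the active nodes form disjoint *chains*, one for each facility of $S(X)$. The facility provides for the first node of its chain, and each node provides for the next. A root or spare can only be the last node of a chain. Roots are always active, so $S(X)$ meets every island.

For levels $\ell'<\ell$ we have $t_\ell+t_{\ell'}+D_{\ell'}\le D_\ell$. So if a ball node with center $v'$ and level $\ell'$ precedes one with center $v$ and level $\ell$ on a chain, induction gives
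$$c(v,v')+D_{\ell'}\le D_\ell. \tag{4}$$
In particular, the facility of the chain is within distance $D_\ell$ of $v$.

For a part $Q$, let $g_Q(X)$ be $|\mathcal C\cap Q|\rho_0$ plus the total penalty of its idle nodes. Let $g=\sum_Qg_Q$.

**Lemma 3** *For every part $Q$ and every choice $X$ of distinct providers for its nodes, $\mathrm{cost}^*_Q(S(X))\le g_Q(X)$.*

*Proof* For a client $j$ of $Q$, take the least $k$ such that $t_k\ge b_j$, or $\phi(j,k)$ is active, or $\phi(j,k)$ is sheltered. In the last two cases, the center of $\phi(j,k)$ is within $t_k+t_{\bar k}$ of $j$. So in all three cases
$$d_j(S(X))\le\rho_k=\rho_0+\sum_{k'<k}\Delta_{k'}.$$
Each term $\Delta_{k'}$ is counted in the penalty of $\phi(j,k')$, which is idle and not sheltered. $\square$

**Lemma 4** *There is an assignment $X^*$ with $S(X^*)\subseteq O$ and $g(X^*)\le T$. Its idle ball nodes are exactly the missed ones. Its active spares are exactly those of the islands containing at least two facilities of $O$.*

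*Proof* Allocate each ball node that is not missed to one facility of $O$ in its ball. For each $o\in O$, list $o$ followed by its allocated nodes in order of level. These nodes have distinct levels, because their balls all contain $o$. Let each entry of the list provide for the next.

By (S1), each root can take the last entry of a list in its island. The spare takes the last entry of a second list if there is one, and is idle otherwise. Lemma 2 gives $g(X^*)\le T$. $\square$

Sparsity implies that nearly every chain has a small total penalty.

**Lemma 5** *Let $10\theta\le x\le1$. At most $10\Gamma/x$ nodes have penalty greater than $xU$. Moreover, every chain of every assignment satisfies*
$$\sum_{A\text{ on the chain}}\min\{\pi_A,xU\}\le10\sqrt{\Gamma x}\;U.$$

*Proof* A client $j$ contributes at most $10b_j$ to all penalties together. By (S3), the penalties of an island sum to at most $10\theta U$. So it suffices to consider the mainland.

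A client contributes at most $\rho_{\ell+1}\le5D_\ell$ in total to the nodes of level at most $\ell$. The clients contributing to a node of level $\ell$ lie within $2t_\ell\le D_\ell$ of its center.

Consider a node of level $\ell$ that is not sheltered. By (S4), clients with $o_j\le D_\ell/\Gamma$ contribute at most $5\theta U\le xU/2$ to it. All other contributions, summed over all nodes, amount to at most $\sum_j5\Gamma o_j\le5\Gamma U$. This proves the first claim.

For the second claim, take the highest node of the chain that is not sheltered. If there is none, the sum is zero. Let this node have center $v$ and level $\ell$. By (S4) and $\mathrm{OPT}\le U$, there are at most $(\theta+\Gamma)U/D_\ell$ clients in $\mathrm{Ball}(v,D_\ell)$. By (4), this ball contains all contributors to this node and to the earlier nodes of the chain. Such a node of level $\ell'$ therefore has $\pi_A\le10\Gamma U D_{\ell'}/D_\ell$. Using $\min\{\pi_A,xU\}\le\sqrt{\pi_A\,xU}$, the sum is at most
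$$U\sqrt{10\Gamma x}\,\sum_{i\ge0}\tau^{-i/2}\le10\sqrt{\Gamma x}\;U.\qquad\square$$

**Prepaying:** Only a constant number of nodes have penalty greater than $10\theta U$. We guess which of them are missed. For each of those, we move its penalty into the constant term of $g_Q$ and set $\pi_A=0$. This leaves $g(X^*)$ unchanged and does not decrease any $g_Q(X)$, so Lemmas 3–5 remain true. Now every node idle in $X^*$ has penalty at most $10\theta U$.

### 2.5 Short improving exchanges

Fix an assignment $X$ and a multiplier $\lambda\ge0$. The *value* of a label $(A,p)$ is $\pi_A$ if $p=A$, is $\lambda w_p$ if $p$ is a facility, and is 0 otherwise. Up to a constant, the total value of the labels of an assignment is $g+\lambda w$.

Call an island *single* if it contains exactly one facility of $S(X)$. The *length* of a label is
$$\mathrm{len}(A,p)=\begin{cases}\mathrm{cost}^*_Q(\{p\})&\text{if $A$ is in a single island $Q$ and $p$ is a facility,}\\ \pi_A&\text{if $A$ is not in a single island and $p=A$,}\\ 0&\text{otherwise.}\end{cases}$$
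By (S3), a length of the first kind is at most $\theta U$.

**Lemma 6** *Every assignment $X'$ satisfies $\mathrm{cost}(S(X'))\le g(X)+\mathrm{len}(X'\setminus X)$.*

*Proof* We bound $\mathrm{cost}^*_Q(S(X'))$ for each part $Q$. In a single island, $X'$ has a label whose provider is a facility. If this label is in $X$, the cost is at most $g_Q(X)$ by Lemma 3. Otherwise the cost is at most the length of the label. In any other part, the cost is at most $g_Q(X')$, which exceeds $g_Q(X)$ by at most the penalties of the newly idle nodes. $\square$

**The exchange graph:** Its vertices are the nodes. For each label $(A,p)$, there is an arc $A\to A'$ carrying this label whenever
$$X-(A',X(A'))+(A,p)$$
is independent in $\mathcal M'$. The arc has the length of its label. Its value is the value of $(A,p)$ minus the value of $(A,X(A))$.

Call a label outside $X$ *loose* if adding it to $X$ preserves independence in $\mathcal M'$. A loose label gives arcs to all nodes. If a label $(A,p)$ is not loose and $p$ is a node, its only arc goes to the node $A'$ with $X(A')=p$. If it is not loose and $p$ is a facility, all its arcs go to first nodes of chains.

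**Lemma 7** *Let $N$ be the number of nodes. Suppose that $g(X)\le7U$ and*
$$g(X^*)+\lambda w(X^*)\le g(X)+\lambda w(X)-\epsilon U.$$
*Then the exchange graph has a closed walk with at most $3N$ arcs, value at most $-\epsilon U/(2N)$, and length at most $(1+6\epsilon)U$.*

*Proof* By (M1), the labels of $X^*\setminus X$ can be arranged into vertex-disjoint cycles of the exchange graph. Their total value is at most $-\epsilon U$. Break these cycles after every loose label. We obtain cycles with no loose label, and *paths* in which only the last label is loose. Any walk ending with a loose label can be closed by directing its last arc to its first node, without changing its value or length.

We will cut these walks into short ones while increasing their total value only slightly.

**Charges.** Call a single island *rigid* if it contains exactly one facility of $O$, and *forked* otherwise. There are three kinds of labels of $X^*\setminus X$ with positive length.

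1. *Labels $(A,A)$ outside the single islands.* Charge the length to $A$, which is active in $X$. By prepaying, this charge is at most $10\theta U$.

2. *Facility labels in rigid islands.* We do not charge these. Their total length is at most $\mathrm{cost}^*(O)\le(1+\epsilon)U$.

3. *Facility labels in a forked island $Q$.* Let $A_Q$ be the first node of the only chain of $X$ in $Q$. Starting from such a label, go backwards along its walk for as long as the preceding label has a node as its provider. The resulting run stays in $Q$. It begins at $A_Q$ or at the start of a path. At most one such run begins at $A_Q$, and we charge the length of its facility label to $A_Q$. The other labels of this kind are not charged. Each path has at most one of them, of length at most $\theta U$.

Consider a run that begins at $A_Q$ and ends with a facility $o$. Substituting its labels into $X$ gives distinct providers on $Q$, with $o$ as the only facility. By Lemma 3, the charge of $A_Q$ is at most $g_Q(X)+g_Q(X^*)$. Hence the total charge is at most $g(X)+g(X^*)\le15U$.

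Call a path or cycle *long* if its total charge exceeds $\epsilon U$. There are at most $15/\epsilon$ long walks.

The spare of a forked island is idle in $X$ and active in $X^*$. No other node may use the spare as a provider, so the arc entering it had a loose label. Thus the spare starts a path, which we call the *spare path* of the island.

Call a node with positive charge *bad* in either of two cases: its chain in $X$ contains a node of penalty greater than $\kappa U$, or it is $A_Q$ for a forked island whose spare path is long. Call the other nodes with positive charge *good*. By Lemma 5 with $x=\kappa$ and $x=10\theta$, and by (2), the bad nodes have total charge at most
$$\frac{10\Gamma}{\kappa}\cdot10\sqrt{10\Gamma\theta}\;U+\frac{15}{\epsilon}\,\theta U\le\epsilon U.$$

**Exits.** For each good node $A$ we define an *exit*, which is a walk from $A$ ending with a loose label. Follow the chain of $X$ from $A$ onwards, giving each ball node $A'$ the label $(A',A')$. Then finish as follows.

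* If the chain ends at a ball node, the last label is already loose.
* If it ends at a spare, the spare takes itself as provider. This label is loose.
* Suppose it ends at the root of an island that is not single, and choose another chain in that island. If this chain ends at a ball node, the root takes that node, and the label is loose. Otherwise it ends at the spare. The root then takes the provider of the spare, and the spare takes itself.
* Suppose it ends at the root of a forked island, so that $A=A_Q$. The root takes the provider that the spare has in $X^*$. This label has the same length as the first label of the spare path, and has arcs to the same nodes. We continue along the rest of the spare path. If this exit is used, we remove the spare path from the collection.

The ball nodes of the chain have total penalty at most $10\sqrt{\Gamma\kappa}\,U\le\epsilon^2U/60$. In the first three cases, this bounds both the value and the length of the exit. In the third case, any facility value added at the root is subtracted again at the spare.

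In the fourth case, the value of the exit exceeds that of the removed spare path by at most $\epsilon^2U/60$, and the two lengths are equal. This spare path is not long, and it belongs to the exit of only one node.

**Cutting.** To *cut* a walk at a good node $A$, continue the segment arriving at $A$ by the exit of $A$. Start a new segment at $A$ with its original label.

Every long cycle has a good node, and we first cut it at one. Then we scan each long walk. We cut at a good node whenever the charge accumulated in the current segment before that node is at least $\epsilon U$.

This makes at most $30/\epsilon$ cuts, so the total value increases by at most $\epsilon U/2$. We now have at most $N$ closed walks, each with at most $3N$ arcs. One of them has value at most $-\epsilon U/(2N)$.

It remains to bound the length of each walk. A segment has charge at most $\epsilon U+10\theta U+\epsilon U\le3\epsilon U$. It has at most one uncharged label of the third kind, which adds $\theta U$. Apart from labels in rigid islands, its exit adds at most $\epsilon U+\theta U$. Each label in a rigid island appears at most once in the walk, so these add at most $(1+\epsilon)U$. The total is at most $(1+6\epsilon)U$. The same bound holds for the walks that were not cut. $\square$

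**Lemma 8** *Under the assumptions of Lemma 7, we can find in polynomial time an assignment $X'$ with*
$$g(X')+\lambda w(X')\le g(X)+\lambda w(X)-\frac{\epsilon U}{6N^2},\qquad \mathrm{len}(X'\setminus X)\le(1+7\epsilon)U.$$

*Proof* Round all lengths down to multiples of $\epsilon U/(3N)$. Among closed walks with at most $3N$ arcs and rounded length at most $(1+6\epsilon)U$, find one of minimum value. This is a dynamic program over the first node, the current node, the number of arcs and the rounded length. The walk has true length at most $(1+7\epsilon)U$. By Lemma 7, its value is at most $-\epsilon U/(2N)$.

Let its labels be $(A_1,p_1),\dots,(A_H,p_H)$, and consider the vector
$$\mathbf 1_X+\frac1H\sum_{i=1}^H\big(\mathbf 1_{(A_i,p_i)}-\mathbf 1_{(A_i,X(A_i))}\big).$$
It is an average of $H$ sets, each with one label per node. Since the walk is closed, we may instead pair $(A_i,p_i)$ with $(A_{i+1},X(A_{i+1}))$, with indices modulo $H$. So it is also an average of sets independent in $\mathcal M'$.

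By (M2), some assignment using only labels of $X$ and of the walk has value no greater than this vector. We compute the best such assignment. Since $H\le3N$, it satisfies both bounds. $\square$

### 2.6 A $(2+2e+\epsilon)$-approximation algorithm

We start from a cheap assignment that may exceed the budget, and raise the multiplier until the budget is met.

**Algorithm 1** MATROIDKNAPSACKMEDIAN$(U,\epsilon)$

1. Draw an island partition by Theorem 1.
2. For each filtering from Lemma 2 and each choice of prepaid nodes:
   1. Let $X$ be an assignment minimizing $g$.
   2. While $w(X)>B$, set
      $$\lambda=\frac{T+\epsilon U-g(X)}{w(X)-B}$$
      and replace $X$ by the assignment $X'$ of Lemma 8.
   3. Record $S(X)$.
3. Return the cheapest recorded solution.

**Theorem 2** *For every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm for MKM, with the matroid given by an independence oracle. It returns an independent set $S$ with $w(S)\le B$. With probability at least $1-2^{-n}$,*
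$$\mathrm{cost}(S)\le(2+2e+\epsilon)\,\mathrm{OPT}.$$

*Proof* Consider a run in which the partition is sparse and the guesses are correct. Let $\delta=\epsilon U/(6N^2)$.

*Invariant.* We claim that $g(X)\le T+\epsilon U$ whenever $w(X)>B$. This holds initially by Lemma 4. If it holds for $X$, then $\lambda\ge0$ and
$$g(X^*)+\lambda w(X^*)\le T+\lambda B=g(X)+\lambda w(X)-\epsilon U.$$
So Lemma 8 applies, and gives
$$g(X')+\lambda\,(w(X')-B)\le T+\epsilon U-\delta. \tag{5}$$
If $w(X')>B$, this implies the invariant for $X'$.

*Running time.* Suppose that $w(X')>B$, and let $\lambda'$ be the next multiplier. By (5), $\lambda(w(X')-B)\le7U$ and
$$\lambda'\ge\lambda+\frac{\delta}{w(X')-B}\ge\lambda\Big(1+\frac{\delta}{7U}\Big).$$
The first multiplier is at least $\epsilon U/w(\mathcal F)$. We may take $B$ to be an integer, so every multiplier is at most $7U$. The number of iterations is therefore polynomial in $n$ and $\log w(\mathcal F)$.

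*Feasibility.* The recorded set is independent because it comes from an assignment. It is within the budget because the loop has ended.

*Cost.* If the loop is never entered, the cost is at most $T$ by Lemma 3. Otherwise, let $X'$ be the final assignment and $X$ its predecessor. By Lemmas 6 and 8,
$$\mathrm{cost}(S(X'))\le T+\epsilon U+(1+7\epsilon)U\le(2+2e+O(\epsilon))\,U.$$

The partition is sparse with probability $n^{-O(1)}$. We repeat Algorithm 1 polynomially many times for each $U$ and return the best solution found, or any feasible singleton if there is none. Rescaling $\epsilon$ completes the proof. $\square$

## 3 From bi-factor to true approximation for Knapsack Median

In this section there is no matroid. A *$q$-additive $\alpha$-approximation* for KM returns a set of cost at most $\alpha\,\mathrm{OPT}$ that meets the budget after at most $q$ of its facilities are removed. The difficulty is that these extra facilities may be very heavy. We use islands to ensure that each heavy facility has a light substitute.

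**Theorem 3** *Let $\alpha\ge1$ and $q\ge1$ be constants. If KM in general metrics has a polynomial-time $q$-additive $\alpha$-approximation, then for every fixed $\epsilon>0$ it has a randomized polynomial-time $(\alpha+\epsilon)$-approximation that respects the budget.*

*Proof* Take a $\theta$-sparse partition with $q(4\Gamma+6)\theta\le\epsilon$.

*Creating slack.* Call $o\in O$ *costly* if its clients pay more than $\theta U$ in total. There are at most $1/\theta$ costly facilities. Guess them, subtract their weights from $B$, and set their weights to zero. Then mark a lightest facility of $O$ in each island.

Suppose we remove an unmarked facility $o$ that is not costly, and let its clients pay $b_j$. If $o$ is in an island, $\sum_j\hat o_j$ increases by at most $\theta U$, by (S3).

Suppose instead that $o$ is on the mainland and serves $k\ge1$ clients. Let $r=(2\Gamma+3)\theta U/k$. At least $k/2>\theta U/r$ of these clients have $o_j\le2\theta U/k\le r/\Gamma$. By (S4), $\beta(o)\le2r$. The increase is thus at most $k\beta(o)\le(4\Gamma+6)\theta U$.

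Remove the $q$ heaviest facilities of $O$ that are neither marked nor costly, and let $W$ be the least of their weights. If there are fewer than $q$, remove them all and let $W=0$. The remaining solution $O'$ meets every island, and
$$\mathrm{cost}^*(O')\le(1+2\epsilon)U,\qquad w(O')\le B-qW.$$
Every unmarked facility of $O'$ has weight at most $W$. We guess $W$.

*The new instance.* Place the parts at a common distance from one another that exceeds $2\alpha U$ and all distances within the parts. An island with no client has radius 0, and we add a client at its center. Set the budget to $B-qW$, and make the following changes.

* On the mainland, delete all facilities heavier than $W$. For each island $Q$, add to the mainland a dummy facility of weight zero, at distance $c(v,z_Q)+r_Q$ from each mainland point $v$.
* Call an island $Q$ *heavy* if its least facility weight $\mu_Q$ exceeds $W$. Subtract $\mu_Q$ from each of its weights, and once from the budget. Replace its metric by a star, with all its clients at the center and each facility $i$ at distance $\mathrm{cost}^*_Q(\{i\})/|\mathcal C\cap Q|$.

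The solution $O'$ has exactly one facility in each heavy island. So $O'$, together with the dummy facilities, is feasible for the new instance and costs at most $(1+2\epsilon)U$.

*Recovering a solution.* Run the given algorithm. Its solution costs at most $\alpha(1+2\epsilon)U$, so it serves each client within its own part. In particular, it meets every island. In each heavy island, keep only the open facility nearest to the center. This does not change the cost.

At most $q$ extra facilities remain. If an extra facility has new weight greater than $W$, it lies in an island. Replace it by a lightest facility of that island, which has new weight at most $W$. By (S3), each replacement adds at most $\theta U$ to the cost.

The new budget is now exceeded by at most $qW$, and each heavy island has exactly one open facility. Undoing the weight changes shows that the original budget is respected. Every island is met, so we can drop the dummy facilities and return to the original metric without increasing the cost. The final cost is at most $\alpha(1+2\epsilon)U+\epsilon U$. Repetition and rescaling $\epsilon$ finish the proof. $\square$

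The 3.05-approximation of [3] is 2-additive, so Theorem 3 makes it a true $(3.05+\epsilon)$-approximation. Harris et al. [8, Section 5] give, for every $\gamma>0$, a polynomial-time $O(1/\gamma)$-additive $(1+\sqrt3+\gamma)$-approximation for KM. This yields a better bound.

**Corollary 1** *For every fixed $\epsilon>0$, KM has a randomized polynomial-time $(1+\sqrt3+\epsilon)$-approximation that respects the budget.*

## 4 Discussion

Theorem 2 shows that one matroid and one knapsack together still admit a constant factor. It does not determine the best factor, and a large gap remains between $2+2e$ and the hardness bound $1+2/e$ inherited from $k$-median. The exponent of our running time is exponential in $1/\epsilon$, and we have not derandomized Lemma 1.

Of the ratio $2+2e$, the filtering accounts for $1+2e$. The remaining 1 comes from the rigid islands, where an exchange cannot be cut. Minimizing $g$ subject to $w\le B$ is a budgeted common base problem for two matroids. An approximation scheme for that problem that respects the budget would therefore lower our ratio to $1+2e+\epsilon$. We do not know whether such a scheme exists for matroids given by independence oracles.
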